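\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Proba}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1_{#1}}

\title{The Price of Conditioning in Robust Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

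\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the minimax error of smooth and strongly convex stochastic optimization in high dimension when each gradient sample is an outlier with probability $\eta$. Let $\kappa=L/\mu$ be the condition number and let $B$ bound the $L_q$ norm of the gradient noise at the optimum. For any budget $T$ above a fixed polynomial, the error is of order $(B/\mu)(\eta+\eta^2\kappa/\log T)^{1-1/q}$ as long as the last bracket is small. Once it exceeds a constant, no algorithm can halve the initial error, even if all clean losses are strongly convex and have the same minimizer. Thus polynomially many gradients tolerate a corruption rate of only about $\kappa^{-1/2}$. Moreover, the usual robust rate $\eta^{1-1/q}$, which $O(\eta^{-2})$ whole sample losses achieve, costs $\exp(\Theta(\eta\kappa))$ stochastic gradients. The lower bounds are unconditional. We also show that quantile-clipped SGD, with a quantile adapted to $\kappa$, attains the minimax error up to the factor $\log T$.
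\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD)~\citep{robbins} extracts one gradient from each sample and then discards it. On clean data, little is lost this way. For smooth and strongly convex losses, the error is governed by the gradient noise at the optimum, and the condition number only affects a transient phase of polynomial length~\citep{bach}.

Robust statistics aims at similar guarantees when a fraction $\eta$ of the data is arbitrary~\citep{huber}. Under a $q$-th moment bound, the benchmark is an error of order $\eta^{1-1/q}$. Many gradient methods reach it by clipping, filtering or robustly averaging the samples~\citep{prasad,sever,dkpp,allouah,merad}. However, when the noise is allowed to grow away from the optimum, as it does for least squares, the guarantees require $\eta$ to be small in terms of the condition number. Merad and Ga\"iffas~\citep{merad} prove such a guarantee for SGD with quantile clipping, and suggest that sample rejection or mirror descent could withstand higher corruption rates. This paper determines how far any method can go in their corruption model.

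The task is to minimize
\begin{equation*}
\cL(\theta)=\E_\zeta[\ell(\theta,\zeta)],\qquad \theta\in\R^d,
\end{equation*}
where the losses are $L$-smooth and $\mu$-strongly convex, and their gradients at the minimizer $\ts$ have $L_q$ norm at most $B$. Each of $T$ queries returns the gradient of a fresh loss or, with probability $\eta$, an outlier whose law may depend on the query point. Write $\kappa=L/\mu$. We show that the problem behaves as if the corruption rate were
\begin{equation}\label{eq:eff}
\bar\eta=\eta+\frac{\eta^2\kappa}{\log T}.
\end{equation}
The first term is the statistical cost of the outliers. The second is the cost of having to choose where each gradient is evaluated, and it vanishes only logarithmically.

\paragraph{Contributions.}
\begin{itemize}
\item When $\bar\eta$ is small, the minimax error is of order $\bar\eta^{1-1/q}B/\mu$, with upper and lower bounds that match up to constants depending only on $q>1$.
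\item When $\bar\eta$ is large, no algorithm halves the initial error. Without noise at the optimum, the query complexity is $\exp(\Theta(\eta^2\kappa))$ up to polynomial factors, although each clean loss determines $\ts$ exactly.
\item Quantile-clipped SGD tolerates $\eta$ up to order $\kappa^{-1/2}$ and has error of order $(\eta+\eta^2\kappa)^{1-1/q}B/\mu$. No algorithm with polynomially many queries improves either bound by more than a logarithmic factor, whatever its memory and running time.
\end{itemize}
The proofs rest on two constructions. The first is a random strongly convex function whose gradient at any fixed point hides its minimizer. The second is a cutting-plane method that queries the mean of a Gaussian reweighting of the remaining candidates.

\paragraph{Related works.}
The convergence condition of~\citep{merad} implies $\eta<1/\kappa$, and becomes $\eta^{1-1/q}\lesssim1/\kappa$ in the worst case over our class. Restrictions of order $1/\kappa$ also appear in Byzantine-robust optimization~\citep{gupta,allouah}; see~\citep{gaucher} for recent accelerated methods. Allouah et al.~\citep{allouah} show that such a restriction is necessary under a gradient dissimilarity condition. In their instance, a fraction $\eta$ of the losses carries the curvature, so that $\ts$ is not identifiable. This cannot happen in our setting. Gao et al.~\citep{gao} obtain minimax rates when the gradient covariance is bounded over the whole domain, an assumption under which the second term of~\eqref{eq:eff} does not arise. Other quantile rules are analyzed in~\citep{shulgin,haddock}. We know of no earlier superpolynomial lower bound for the present problem.

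The closest analogue of our thresholds is in learning halfspaces with margin $\gamma$, which plays the role of $\kappa^{-1/2}$. Long and Servedio~\citep{long} tolerate malicious noise of order $\gamma\sqrt{\log(1/\gamma)}$ in polynomial time. Diakonikolas, Kane and Manurangsi~\citep{dkm} obtain an $a$-approximate proper learner with running time exponential in $\widetilde O(1/(a\gamma)^2)$, along with conditional hardness results. Those works concern running time, while ours concerns information. Exponential query lower bounds for erroneous function values are proved in~\citep{singer}.

Some of our tools have known origins. The use of a wall to neutralize distant queries comes from~\citep{bubeck}, and the smoothing of a maximum of affine functions from~\citep{guzman}. Cutting through centerpoints is studied in~\citep{basu}. The reweighting in Lemma~\ref{lem:tilt} is related to Windham's estimator~\citep{windham}, to Bobkov's maximal Gaussian measure position~\citep{bobkov} and to outlier removal~\citep{dunagan}.

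\paragraph{Agenda.}
Section~\ref{sec:prel} describes the model and Section~\ref{sec:main} states the minimax rate. Section~\ref{sec:lower} presents the lower bound and Section~\ref{sec:alg} the two algorithms. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}

The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $a\wedge b$, $a\vee b$ denote the minimum and the maximum. The letters $c,C$ stand for positive constants that depend only on $q$ and may change between occurrences. The parameters $L\ge\mu>0$, $R>0$, $B\ge0$, $q>1$ and $\eta\in(0,1/2)$ are known to the algorithm.

\begin{assumption}\label{a:smooth}
Every loss $\ell(\cdot,\zeta)$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{a:curv}
The objective has a minimizer $\ts$ with $\|\ts\|\le R$, and for every $\theta\in\R^d$,
\begin{equation*}
\Proba\big(\ip{\nabla\ell(\theta,\zeta)-\nabla\ell(\ts,\zeta)}{\theta-\ts}\ge\mu\|\theta-\ts\|^2\big)\ge1/2.
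\end{equation*}
\end{assumption}

This probability is one when every loss is $\mu$-strongly convex, and all our lower bounds use instances of that kind. The weaker form suffices for the upper bounds. It also covers least squares with bounded covariates satisfying a small-ball condition.

\begin{assumption}\label{a:noise}
The vector $\xi=\nabla\ell(\ts,\zeta)$ satisfies $\E\xi=0$ and $\E\|\xi\|^q\le B^q$.
\end{assumption}

Together with Assumption~\ref{a:smooth}, this bounds the $L_q$ norm of the gradient noise at $\theta$ by $2L\|\theta-\ts\|+B$, which is the growth condition used in~\citep{merad}. The next assumption is the corruption model of that paper.

\begin{assumption}[$\eta$-corruption]\label{a:oracle}
Given the past, a query at $\theta$ is answered with probability $1-\eta$ by $\nabla\ell(\theta,\zeta)$ for a fresh sample $\zeta$. Otherwise it is answered by a draw from an arbitrary law $\mathcal D_{\mathcal O}(\theta)$.
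\end{assumption}

An instance consists of the law of the losses and the kernel $\mathcal D_{\mathcal O}$. The outliers see neither the earlier queries nor the state of the algorithm. Algorithms may be randomized and adaptive, and may query any point of $\R^d$.

\begin{definition}
The minimax error $\cE(T)$ is the infimum of all $\varepsilon$ for which some algorithm making at most $T$ queries returns $\widehat\theta$ with $\Proba(\|\widehat\theta-\ts\|\le\varepsilon)\ge2/3$ on every instance satisfying Assumptions~\ref{a:smooth}--\ref{a:oracle}.
\end{definition}

\section{Minimax Error}\label{sec:main}

Our main result identifies $\cE(T)$ in terms of the effective corruption rate~\eqref{eq:eff}.

\begin{theorem}[Minimax error]\label{thm:main}
There are constants $c,C$ depending only on $q$ such that the following holds for $d\ge\kappa^2$.
\begin{enumerate}
\item[(i)] If $\bar\eta\le c$, $B>0$ and $T\ge\big(d\kappa\log(e+\mu R/B)/\eta\big)^C$, then
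\begin{equation*}
c\Big(R\wedge\frac{\bar\eta^{1-1/q}B}{\mu}\Big)\le\cE(T)\le C\Big(R\wedge\frac{\bar\eta^{1-1/q}B}{\mu}\Big).
\end{equation*}
\item[(ii)] If $\bar\eta\ge C$ and $T\ge1/\eta$, then $\cE(T)\ge R/2$, even for $B=0$.
\end{enumerate}
Both statements remain true for the smaller class in which every loss is $\mu$-strongly convex.
\end{theorem}

Theorem~\ref{thm:main} is deduced in Appendix~\ref{sec:pf-main} from Theorems~\ref{thm:lower} and~\ref{thm:upper} below. Returning the origin gives error $R$, so part (ii) describes a complete breakdown. It occurs when $\eta$ is of order $\sqrt{\log T/\kappa}$. The same two theorems give the query complexity.

\begin{corollary}\label{cor:query}
Let $d\ge\kappa^2$, $\eta\le c$ and $0<\varepsilon\le R/4$. Up to factors polynomial in $d\kappa/\eta$ and $\log(R/\varepsilon)$, the number of queries needed to reach error $\varepsilon$ is
\begin{itemize}
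\item $\exp(\Theta(\eta^2\kappa))$ if $B=0$;
\item $\exp(\Theta(\eta^2\kappa/\pi))$ if $\varepsilon=\pi^{1-1/q}B/\mu$ with $C\eta\le\pi\le c$.
\end{itemize}
\end{corollary}

In particular, an error of order $\eta^{1-1/q}B/\mu$ takes $\exp(\Theta(\eta\kappa))$ queries. The next statement shows that this cost is due entirely to the gradient oracle.

\begin{proposition}\label{prop:batch}
Let every loss be $\mu$-strongly convex, let Assumption~\ref{a:noise} hold and let $\eta\le1/12$. Suppose that $n\ge C\eta^{-2}$ independent losses are observed in full, each being replaced independently with probability $\eta$ by an arbitrary differentiable function. Then some estimator has error at most $C\eta^{1-1/q}B/\mu$ with probability at least $2/3$.
\end{proposition}

The proof, in Appendix~\ref{sec:pf-batch}, is the resilience argument of~\citep{steinhardt} and is included for comparison. Under corruption, reading a single gradient per sample can therefore increase the sample complexity exponentially.

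\section{Lower Bound}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $d\ge\kappa^2$, $T\ge1/\eta$ and $\pi=\eta\vee(c_0\eta^2\kappa/\log T)$. Then
\begin{equation*}
\cE(T)\ge\frac R2\wedge\frac{\pi^{1-1/q}B}{4\mu}\quad\text{if }\pi<1,
\qquad\text{and}\qquad \cE(T)\ge\frac R2\quad\text{if }\pi\ge1.
\end{equation*}
These bounds already hold over instances in which every loss is $\mu$-strongly convex.
\end{theorem}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{sec:pf-lower} from the following construction. For a signed measure $\nu$, let $|\nu|_+$ be the mass of its positive part.

\begin{proposition}[Hidden minimizer]\label{prop:hide}
There is a universal constant $C_0\ge4$ such that the following holds. Let $\epsilon\le1/4$ be a power of two and let $H\ge\log(1/\epsilon)$. There exist a dimension $d_0\le C_0(H/\epsilon)^2$, a number $\mu_0\ge\epsilon^2/(C_0H)$, a finitely supported random pair $(s,z)$ with $s\in\R^{d_0}$, and convex functions $\Phi_{s,z}$ on $\R^{d_0}$ with $1$-Lipschitz gradients, such that:
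\begin{enumerate}
\item[(i)] $\E s=0$, the norm $\|s\|$ is a positive constant, and $\nabla\Phi_{s,z}(s)=-\mu_0s$ almost surely.
\item[(ii)] For every $\theta$, there is a measure $\nu_\theta$ of mass at most $1+C_0\epsilon$, not depending on $s$, such that the law $P_{s,\theta}$ of $\nabla\Phi_{s,z}(\theta)$ given $s$ satisfies $\E|P_{s,\theta}-\nu_\theta|_+\le e^{-H}$.
\end{enumerate}
\end{proposition}

By (i), all the losses $\frac{\mu_0}2\|\theta\|^2+\Phi_{s,z}(\theta)$ are minimized at $s$. By (ii), a fraction $O(\epsilon)$ of outliers makes their gradients almost independent of $s$.

The proof is in Appendix~\ref{sec:pf-hide}, and starts from the following example. Choose a set $S$ containing a fraction $\epsilon$ of $k$ coordinates and put $s=\ind S/\epsilon-\mathbf 1$. For $j\notin S$, the basis vector $e_j$ has cosine about $\sqrt{\epsilon/k}$ with $-s$. It is therefore a possible gradient at the origin once $\kappa\gtrsim k/\epsilon$. If the outliers supply the missing vectors $e_j$, $j\in S$, the answer is uniform and reveals nothing. A query is significantly correlated with $s$ with probability only $e^{-\Omega(\epsilon k)}$, which explains the exponent $\epsilon^2\kappa$.

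The difficulty is that every strongly convex loss has a descent path leading to $s$, and an algorithm that guesses $j$ could query a point on this path. We therefore give each loss a sequence of keys in orthogonal blocks, starting with $e_j$. Later keys reveal more about $s$ but are harder to guess. At any fixed point, they affect the gradient so rarely that the cost of masking them is summable.

\section{Algorithms}\label{sec:alg}

We first consider the quantile-clipped iteration (QC-SGD) of~\citep{merad},
\begin{equation}\label{eq:qc}
\theta_{t+1}=\theta_t-\beta\Big(1\wedge\frac{\tau_t}{\|G_t\|}\Big)G_t,
\end{equation}
where $G_t$ is the answer at $\theta_t$. Given $\pi\in(0,1)$, we allow any threshold $\tau_t\ge0$ that is chosen before $G_t$ and satisfies
\begin{equation}\label{eq:quant}
\Proba_\zeta(\|\nabla\ell(\theta_t,\zeta)\|>\tau_t)\le\pi
\qquad\text{and}\qquad
\Proba_\zeta(\|\nabla\ell(\theta_t,\zeta)\|\ge\tau_t)\ge\pi/2.
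\end{equation}
The $(1-\pi)$-quantile of the clean gradient norm is one such threshold.

\begin{theorem}[Quantile clipping]\label{thm:qc}
Let Assumptions~\ref{a:smooth}--\ref{a:oracle} hold, let $\eta\vee256\eta^2\kappa\le\pi\le1/4$ and let $0<\beta\le\frac1{24L}\wedge\frac{\pi^2}\mu$. Under~\eqref{eq:quant}, iteration~\eqref{eq:qc} satisfies
\begin{equation*}
\E\|\theta_T-\ts\|^2\le\Big(1-\frac{\beta\mu}{16}\Big)^T\|\theta_0-\ts\|^2+\Big(\frac{85\pi^{1-1/q}B}\mu\Big)^2.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{sec:pf-qc}. It uses the fact that a large threshold, which favors the outliers, can only occur when the clean gradients have a large drift towards $\ts$. The theorem allows any $\eta\le1/(32\sqrt\kappa)$. It recommends clipping a fraction of order $\eta+\eta^2\kappa$ of the clean samples, which has the same order as the choice made in~\citep{merad} when $\eta\kappa\lesssim1$.

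The thresholds can be computed from the oracle. If $\eta\le\pi/8$, take the empirical $(1-3\pi/4)$-quantile of the norms of $C\pi^{-2}\log(2T/\delta)$ additional answers at $\theta_t$. By the Dvoretzky--Kiefer--Wolfowitz inequality with accuracy $\pi/8$, condition~\eqref{eq:quant} then holds at all $T$ steps with probability at least $1-\delta$.

To gain the factor $\log T$, we eliminate candidate minimizers instead. The following test collects what the assumptions say about a batch of answers.

\begin{definition}\label{def:plaus}
Given answers $g_1,\dots,g_n$ at $\theta$, a point $s$ is \emph{plausible} if there are a set $O$ of indices and vectors $\xi_1,\dots,\xi_n$ vanishing on $O$ such that
\begin{equation}\label{eq:P1}
|O|\le3\eta n,\qquad\frac1n\sum_i\|\xi_i\|^q\le2B^q,\qquad\Big\|\frac1n\sum_i\xi_i\Big\|\le2\eta^{1-1/q}B,
\end{equation}
and such that the numbers $D_i=\ip{g_i-\xi_i}{\theta-s}$ satisfy
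\begin{equation}\label{eq:P2}
D_i\ge\|g_i-\xi_i\|^2/L\ \text{ for all }i\notin O,\qquad
D_i\ge\mu\|\theta-s\|^2\ \text{ for at least $n/4$ indices }i\notin O.
\end{equation}
\end{definition}

A query at the mean of the candidates may eliminate none of them. This happens in the example of Section~\ref{sec:lower}, because their projections are very skewed. The next lemma limits the skewness at a cost that does not depend on the dimension.

\begin{lemma}[Gaussian reweighting]\label{lem:tilt}
Let $w$ be a probability measure on a finite set and let $X$ be a random vector on this set with values in a ball of radius $r$. For $\alpha\in(0,1]$ and $\lambda>0$, there is a probability measure $w'\le e^{\alpha r^2/\lambda}w$ with the following property. Write $\E'$ for its expectation and let $\theta=\E'X$. For every $g\in\R^d$ and every event $\Omega$ with $\epsilon=w'(\Omega)\le\alpha$, the variable $Z=\ip g{\theta-X}$ satisfies
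\begin{equation}\label{eq:tilt}
\E'\big[|Z|\ind\Omega\big]\le C_q(\epsilon/\alpha)^{1-1/q}\,\E'|Z|+\big(\sqrt{\epsilon\lambda}\wedge2\epsilon r\big)\|g\|,
\end{equation}
where $C_q\ge1$ depends only on $q$.
\end{lemma}

Algorithm~\ref{alg:elim} applies the lemma to midpoints of distant candidates. One member of each pair is then far from the query, wherever the reweighted measure concentrates.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Elimination of distant pairs}\label{alg:elim}
\KwIn{Level $\pi\ge\eta$, target error $\varepsilon$, batch size $n$.}
Set $\widehat\theta=0$, $r=R$, $\alpha=\eta/\pi$ and $\varrho=2^{-11}\eta/\sqrt\kappa$.\;
\While{$r>\varepsilon$}{
Let $\cB$ be the ball of radius $r$ around $\widehat\theta$ and $\cA\subset\cB$ a $\varrho r$-net with at most $(3/\varrho)^d$ points.\;
\While{$\cA$ contains a pair of points at distance at least $r/4$}{
Let $w$ be uniform on such pairs and let $X$ be the midpoint of the pair.\;
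Obtain $\theta$ from Lemma~\ref{lem:tilt} with $\lambda=2^{-22}r^2/(\eta\kappa)$ and query it $n$ times.\;
Delete from $\cA$ every point with no plausible point of $\cB$ within distance $\varrho r$.\;
}
Replace $\widehat\theta$ by a point of $\cA$, if there is one, and halve $r$.\;
}
\KwRet $\widehat\theta$
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
There are constants $c_1,C_1,C$ depending only on $q$ such that the following holds under Assumptions~\ref{a:smooth}--\ref{a:oracle}. Let $\eta\le\pi\le c_1$ and let $\varepsilon\in(0,R)$ satisfy $\varepsilon\ge C_1\pi^{1-1/q}B/\mu$. Then Algorithm~\ref{alg:elim} uses at most
\begin{equation*}
M=C\,\frac d\eta\,\log\frac\kappa\eta\,\log\frac{2R}\varepsilon\,\exp\Big(\frac{C\eta^2\kappa}\pi\Big)
\end{equation*}
batches. For $\delta\in(0,1)$ and $n=\lceil8\eta^{-2}\log(5M/\delta)\rceil$, its output satisfies $\|\widehat\theta-\ts\|\le\varepsilon$ with probability at least $1-\delta$.
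\end{theorem}

Lemma~\ref{lem:tilt} and Theorem~\ref{thm:upper} are proved in Appendices~\ref{sec:pf-tilt} and~\ref{sec:pf-upper}. Algorithm~\ref{alg:elim} is not computationally efficient, and its constants are large. Its role is to show that the dependence on $T$ in Theorem~\ref{thm:lower} is exact.

\section{Conclusion}

With corrupted gradients, the condition number limits both the attainable accuracy and the tolerable fraction of outliers, even when the minimizer is statistically easy to identify. The effective rate~\eqref{eq:eff} describes both limits, and quantile clipping reaches them up to a logarithm. Three questions remain open. We have not determined the minimax error for $d<\kappa^2$. Our upper bounds need $\eta$ below a small constant. Finally, our hard losses are not quadratic, and linear structure may permit faster algorithms.

\newpage
\appendix
\noindent{\LARGE\textbf{Supplementary Material}}

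\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

\begin{fact}[{\citep[Theorem 2.1.5]{nesterov}}]\label{f:coco}
If $f$ is convex with $L$-Lipschitz gradient, then $\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge\|\nabla f(x)-\nabla f(y)\|^2/L$ for all $x,y$.
\end{fact}

\begin{fact}[\citep{moreau}]\label{f:moreau}
Let $F:\R^d\to\R$ be convex. Its Moreau envelope $\Phi(\theta)=\min_x\{F(x)+\frac12\|x-\theta\|^2\}$ is convex with $1$-Lipschitz gradient, and $\nabla\Phi(\theta)=g$ if and only if $g\in\partial F(\theta-g)$.
\end{fact}

\begin{fact}[{\citep[Theorem 3.5]{pinelis}}]\label{f:pinelis}
The mean of $n$ independent centered random vectors of norm at most $a$ has norm larger than $x$ with probability at most $2e^{-nx^2/(2a^2)}$.
\end{fact}

We also use the Chernoff and Bernstein inequalities for sampling without replacement, which follow from~\citep[Theorem 4]{hoeffding}. H\"older's inequality shows that vectors satisfying~\eqref{eq:P1} obey
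\begin{equation}\label{eq:resil}
\Big\|\frac1n\sum_{i\notin J}\xi_i\Big\|\le2\big(\eta^{1-1/q}+(|J|/n)^{1-1/q}\big)B\qquad\text{for every set $J$ of indices}.
\end{equation}

\begin{lemma}\label{lem:trunc}
Consider $n$ independent samples, each corrupted independently with probability $\eta$. Let $O$ contain the corrupted indices and those with $\|\nabla\ell(\ts,\zeta_i)\|>\eta^{-1/q}B$, and let $\xi_i=\nabla\ell(\ts,\zeta_i)\ind{i\notin O}$. Then $\Proba(i\in O)\le2\eta$, and~\eqref{eq:P1} holds with probability at least $1-4e^{-n\eta^2/8}$.
\end{lemma}

\begin{proof}
The first claim is Markov's inequality. If $B=0$, all $\xi_i$ vanish almost surely. Otherwise the variables $\|\xi_i\|^q$ lie in $[0,B^q/\eta]$ and have mean at most $B^q$. By Hoeffding's inequality, each of the first two conditions in~\eqref{eq:P1} fails with probability at most $e^{-2n\eta^2}$. Since $\E\xi=0$, we have $\|\E\xi_i\|\le\E[\|\xi\|\ind{\|\xi\|>\eta^{-1/q}B}]\le\eta^{1-1/q}B$. Fact~\ref{f:pinelis} with $a=2\eta^{-1/q}B$ and $x=\eta^{1-1/q}B$ handles the third condition.
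\end{proof}

\subsection{Proof of Proposition~\ref{prop:batch}}\label{sec:pf-batch}

Let $\ell_1,\dots,\ell_n$ be the observed functions. Return any $s$ for which there is a set $O'$ such that $O'$ and the vectors $\nabla\ell_i(s)\ind{i\notin O'}$ satisfy~\eqref{eq:P1}. By Lemma~\ref{lem:trunc}, with probability at least $2/3$ the point $\ts$ qualifies, with a set $O$ containing all corrupted indices. The function $\frac1n\sum_{i\notin O\cup O'}\ell_i$ is then $(\mu/2)$-strongly convex. By~\eqref{eq:resil}, its gradient has norm at most $C\eta^{1-1/q}B$ at both $s$ and $\ts$. This gives $\|s-\ts\|\le C\eta^{1-1/q}B/\mu$. \qed

\subsection{Proof of Proposition~\ref{prop:hide}}\label{sec:pf-hide}

All constants in this proof are universal. Let $I$ be the smallest integer such that $m:=32^I\epsilon\ge H$. Then $1<H\le m<32H$. Since $\log(1/\epsilon)\le m$, we have $I\le m$, and so $I+1\le e^m$. Let $K\ge2^{14}$ be a sufficiently large power of two. For $0\le i\le I$, define
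\begin{equation*}
t_i=32^i\epsilon,\quad\gamma_i=2^{-i},\quad\Gamma_i=64^{i+1},\quad h_i=\frac{Km}{t_i\gamma_i^2},\quad k_i=\Gamma_ih_i,\quad\rho_i=\frac{\sqrt{\gamma_i}}4.
\end{equation*}
The first five quantities are powers of two, and
\begin{equation}\label{eq:par}
\gamma_i^2h_i\ge K,\qquad t_i/\Gamma_i=2^{-i}\epsilon/64\le1/256.
\end{equation}

\paragraph{Step 1: one block.}

\begin{lemma}\label{lem:block}
For each $i$, there are independent finitely supported random vectors $s_i,z_i\in\R^{k_i}$ and a norm $N_i$ with dual unit ball $\cV_i$ satisfying the properties below. Call the key $z_i$ \emph{valid} if $\ip{z_i}{s_i}\le-2$. Call it \emph{loud} at $x$ if $|\ip{z_i}x|>\gamma_iN_i(x)/64$, and \emph{quiet} otherwise.
\begin{enumerate}
\item[(a)] $\E s_i=0$ and $\|s_i\|^2$ is a constant at most $16k_i/(t_i\rho_i^2)$. Moreover $\|z_i\|=\rho_i$, $N_i\le\rho_i\|\cdot\|$ and $s_i/\|s_i\|^2\in\cV_i$.
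\item[(b)] Given $s_i$, the key is valid with a constant probability $1/\Lambda_i\ge e^{-3t_i}$.
\item[(c)] For every $v\in\cV_i$, we have $\Proba(\ip v{s_i}>1/8)\le e^{-8m}$.
\item[(d)] For every $x$, the probability $f_i$ that $z_i$ is loud at $x$ is at most $1/\Gamma_i$ if $t_i<1$, and at most $e^{-\Gamma_i}$ if $t_i\ge1$. With probability at least $1-e^{-8m}$ over $s_i$,
\begin{equation}\label{eq:typ}
\Proba(z_i\text{ is quiet at }x\mid s_i,\ z_i\text{ valid})\le1-f_i+2t_i/\Gamma_i.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $i$.

\emph{Case $t\le1/2$.} Let $S$ be a uniform subset of $\{1,\dots,k\}$ of size $tk$ and let $J$ be an independent uniform index. Write $\|x\|_{[h]}$ for the sum of the $h$ largest absolute coordinates of $x$, and set
\begin{equation*}
s=\frac2\rho\Big(\frac{\ind S}t-\mathbf 1\Big),\qquad z=\rho e_J,\qquad N(x)=\frac{64\rho}{\gamma h}\|x\|_{[h]}.
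\end{equation*}
The dual ball is $\cV=\{v:\|v\|_\infty\le64\rho/(\gamma h),\ \|v\|_1\le64\rho/\gamma\}$. We have $\|s\|^2=4k(1/t-1)/\rho^2$, so the coordinates of $s/\|s\|^2$ are at most $\rho/(2k)$ in absolute value. Together with $\|x\|_{[h]}\le\sqrt h\|x\|$ and~\eqref{eq:par}, this proves (a). The key is valid exactly when $J\notin S$, which proves (b).

The variable $\ip vs$ is the centered version of $\sum_{j\in S}2v_j/(\rho t)$. Its terms are at most $128/(Km)$ in absolute value, and their second moments add up to $4\|v\|^2/(\rho^2t)\le2^{14}/(Km)$. Bernstein's inequality gives (c) for $K$ large.

The key is loud when $J$ belongs to $W=\{j:|x_j|>\|x\|_{[h]}/h\}$. As $|W|\le h$, we get $f\le1/\Gamma$. Chernoff's bound gives $|W\cap S|\le2th$ except with probability $e^{-th/3}\le e^{-8m}$. In that case a valid key is loud with probability at least $|W\setminus S|/k\ge f-2t/\Gamma$. This proves (d).

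\emph{Case $t\ge1$.} Let $\sigma,\omega$ be independent and uniform on $\{-1,1\}^k$, and set
\begin{equation*}
s=\frac{4\sigma}{\rho\sqrt t},\qquad z=\frac{\rho\omega}{\sqrt k},\qquad N(x)=\frac{128\rho}{\gamma\sqrt h}\|x\|.
\end{equation*}
Property (a) follows from~\eqref{eq:par} and $1/\|s\|=\rho\sqrt{t/\Gamma}/(4\sqrt h)$. The key is valid when $\ip\omega\sigma\le-\sqrt{kt}/2$. Split this sum into $t$ groups of $k/t$ terms. By symmetry and the Paley--Zygmund inequality, each group has sum at most $-\sqrt{k/t}/2$ with probability at least $3/32\ge e^{-3}$. This proves (b).

The Rademacher sum $\ip vs$ has variance at most $2^{18}/(Km)$, so Hoeffding's inequality gives (c). The key is loud when $|\ip\omega x|>2\sqrt\Gamma\|x\|$, which has probability at most $2e^{-2\Gamma}\le e^{-\Gamma}$. Finally, \eqref{eq:typ} is trivial because $f\le2t/\Gamma$.
\end{proof}

\paragraph{Step 2: the functions.}
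Take independent blocks and write $x=(x_0,\dots,x_I)\in\R^{d_0}$, where $d_0=\sum_ik_i$. Let $s=(s_i)_i$, $z=(z_i)_i$ and $r=\|s\|$. We have
\begin{equation*}
d_0=\frac{64Km}\epsilon\sum_{i\le I}8^i\le128K\Big(\frac m\epsilon\Big)^2,\qquad
r^2\le256Km\sum_i\frac{\Gamma_i}{t_i^2\gamma_i^3}\le\frac{2^{15}Km}{\epsilon^2}.
\end{equation*}
Set $\mu_0=1/(4r^2)$. Then $d_0$ and $\mu_0$ satisfy the stated bounds. Valid keys exist, so $r\ge2/\rho_0=8$ and $\mu_0\le1/3$.

We refer to the law under which $s$ and $z$ are independent as the \emph{null} law. The \emph{planted} law is obtained by conditioning on all keys being valid, and it is the law of $(s,z)$ in the proposition. By (b), it has the same marginal for $s$, and its density with respect to the null law is at most $\prod_i\Lambda_i\le e^{4m}$.

Let $N(x)=\max_iN_i(x_i)$. Its dual ball $\cV$ is the convex hull of the sets $\cV_i$, each placed in its block. Define
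\begin{align*}
A_i(x)&=1+\gamma_i+\ip{z_i}{x_i}, & A^s(x)&=\tfrac12-\mu_0\ip sx,\\
N^s(x)&=\max\{\ip vx:v\in\cV,\ \ip vs\le1/8\},\\
F_z&=\max\{N,A_0,\dots,A_I\}, & F_{s,z}&=\max\{A^s,N^s,A_0,\dots,A_I\}.
\end{align*}
Let $\Phi_z$ and $\Phi_{s,z}$ be the Moreau envelopes of $F_z$ and $F_{s,z}$.

For valid keys and $x=(1+\mu_0)s$, we have $A_i(x)\le0$ and $N^s(x)\le(1+\mu_0)/8\le(1-\mu_0)/4=A^s(x)$. Hence $-\mu_0s\in\partial F_{s,z}(x)$, and Fact~\ref{f:moreau} gives $\nabla\Phi_{s,z}(s)=-\mu_0s$. This proves (i).

\paragraph{Step 3: the gradient ignores all quiet keys but the first.}
Fix $\theta$. From now on, $z_i$ is called loud or quiet with respect to $\theta_i$. Let $g=\nabla\Phi_z(\theta)$ and $x=\theta-g$. Since $g\in\partial F_z(x)$, it is a convex combination of keys and elements of $\cV$, so $\|g_i\|\le\rho_i$ for all $i$. Therefore
\begin{equation*}
|A_i(x)-A_i(\theta)|\le\gamma_i/16\qquad\text{and}\qquad|N(x)-N(\theta)|\le1/16.
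\end{equation*}
If $N(\theta)\le4$, every quiet key satisfies $\frac78\gamma_i\le A_i(x)-1\le\frac98\gamma_i$. For quiet keys with indices $j<i$, this gives $A_i(x)<A_j(x)$. If $N(\theta)>4$, every quiet key satisfies
\begin{equation*}
A_i(x)\le2+\tfrac1{16}+\tfrac1{64}N(\theta)<N(\theta)-\tfrac1{16}\le N(x).
\end{equation*}
In both cases, if some key is quiet, then $F_z(x)\ge1$, and $A_i(x)<F_z(x)$ for every quiet key after the first.

Define the \emph{view} $Y=(Y_i)_i$ by setting $Y_i=\bot$ for every quiet key after the first, and $Y_i=z_i$ otherwise. Deleting the functions $A_i$ with $Y_i=\bot$ does not change $F_z$ near $x$, so it does not change $\partial F_z(x)$. By Fact~\ref{f:moreau}, $g$ is the gradient at $\theta$ of the envelope of the reduced function. Thus $g=\psi_\theta(Y)$ for a map $\psi_\theta$ that does not depend on $s$.

\paragraph{Step 4: the two envelopes have the same gradient.}
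Write $g$ as a convex combination of the slopes of the functions $A_i$ that are active at $x$ and, if $N$ is active, of one vector $v\in\partial N(x)\subset\cV$. Put $v=0$ if $N$ is not active. The vector $v$ depends only on $\theta$ and $z$. Let $\mathcal X$ be the event that all keys are loud or that $\ip vs>1/8$.

Property (a) gives $\mu_0|\ip sx|\le\mu_0\sum_i\|s_i\|^2N_i(x_i)\le N(x)/4$. Outside $\mathcal X$, it follows that
\begin{equation*}
A^s(x)\le\tfrac12+\tfrac14N(x)\le1\vee N(x)\le F_z(x).
\end{equation*}
Since $N^s\le N$, we obtain $F_{s,z}(x)\le F_z(x)$. Moreover, the affine functions used to represent $g$ are all minorants of $F_{s,z}$, and they take the value $F_z(x)$ at $x$. Hence $g\in\partial F_{s,z}(x)$, and
\begin{equation}\label{eq:agree}
\nabla\Phi_{s,z}(\theta)=\psi_\theta(Y)\qquad\text{outside }\mathcal X.
\end{equation}

Under the null law, $v$ is independent of $s$ and is a convex combination of one element from each $\cV_i$. The last block has $t_I=m\ge1$ and $\Gamma_I\ge256m$. By (c) and (d), the null probability of $\mathcal X$ is at most $(I+1)e^{-8m}+e^{-\Gamma_I}\le2e^{-7m}$. Its planted probability is therefore at most $2e^{-3m}$.

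\paragraph{Step 5: a dominating measure for the view.}
Call $s$ \emph{typical} if~\eqref{eq:typ} holds at $\theta_i$ in every block. This fails with probability at most $e^{-7m}$. Given $s$, the planted keys are independent. For typical $s$, each view $y$ containing a quiet key therefore has conditional probability at most
\begin{equation*}
\bar\nu(y)=\prod_{i:\,y_i\ne\bot}\Lambda_i\,\Proba_{\mathrm{null}}(z_i=y_i)\prod_{i:\,y_i=\bot}(1-f_i+2t_i/\Gamma_i).
\end{equation*}
Let $\nu_\theta$ be the image under $\psi_\theta$ of the measure $\bar\nu$ on such views. It does not depend on $s$. By~\eqref{eq:agree},
\begin{equation*}
\E|P_{s,\theta}-\nu_\theta|_+\le2e^{-3m}+e^{-7m}\le e^{-H}.
\end{equation*}

It remains to bound the mass of $\bar\nu$. Put $w_j=\prod_{i<j}\Lambda_if_i$. Summing over the index $j$ of the first quiet key shows that this mass equals
\begin{equation}\label{eq:mass}
\sum_{j=0}^Iw_j\Lambda_j(1-f_j)\prod_{i>j}\big(1+(\Lambda_i-1)f_i+2t_i/\Gamma_i\big).
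\end{equation}
We claim that
\begin{equation}\label{eq:three}
\Lambda_if_i\le1,\qquad(\Lambda_i-1)f_i\le Ct_i/\Gamma_i,\qquad(\Lambda_{i+1}-1)\Lambda_if_i\le Ct_i/\Gamma_i,
\end{equation}
the last bound being for $i<I$. If $t_i\le1/2$, use $f_i\le1/\Gamma_i$ and $\Lambda_i\le e^{3/2}$, and note that $\Lambda_i-1$ and $\Lambda_{i+1}-1$ are at most $e^{96t_i}-1\le Ct_i$. If $t_i\ge1$, then by~\eqref{eq:par} all three left-hand sides are at most $e^{99t_i-\Gamma_i}\le e^{-\Gamma_i/2}\le2/\Gamma_i$.

Since $\sum_it_i/\Gamma_i\le\epsilon/32$, each product in~\eqref{eq:mass} is at most $e^{C\epsilon}$. Next,
\begin{equation*}
\sum_jw_j\Lambda_j(1-f_j)=\sum_j(w_j-w_{j+1})+\sum_jw_j(\Lambda_j-1)\le1+C\epsilon.
\end{equation*}
Here we used $w_0=1$, $\Lambda_0-1\le C\epsilon$, and $w_j\le\Lambda_{j-1}f_{j-1}$ together with~\eqref{eq:three} for $j\ge1$. The mass of $\nu_\theta$ is thus at most $1+C_0\epsilon$, which proves (ii). \qed

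\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

Replace $\pi$ by $\pi\wedge1$ and let $b$ be a Bernoulli variable with parameter $\pi$. Put $R_0=R$ if $\pi=1$, and $R_0=R\wedge(\pi^{1-1/q}B/(2\mu))$ otherwise. We show that $\cE(T)\ge R_0/2$. The instances below have
\begin{equation}\label{eq:noise}
\|\ts\|=R_0\qquad\text{and}\qquad\nabla\ell(\ts,\zeta)=\mu(1-b/\pi)\ts.
\end{equation}
The variable $1-b/\pi$ is centered, has $L_q$ norm at most $2\pi^{1/q-1}$, and vanishes if $\pi=1$. Hence Assumption~\ref{a:noise} holds.

\paragraph{The case $\pi=\eta$.}
This is the usual two-point argument. Take $\ts=\pm R_0e_1$ and $\ell(\theta,b)=\frac\mu2\|\theta\|^2-\frac{\mu b}\eta\ip\ts\theta$. At every $\theta$, the maximum of the two clean gradient laws has mass $1+\eta$. As $(1-\eta)(1+\eta)\le1$, the outlier laws can be chosen so that the two oracles coincide. No algorithm then has error below $R_0$ with probability $2/3$ on both instances.

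\paragraph{The case $\pi>\eta$.}
Here $\pi\le c_0\eta^2\kappa/\log T$. Let $\epsilon$ be the largest power of two not exceeding $\eta/(C_0\pi)$, and let $H=\log(10C_0T)$. Then $\epsilon\le1/4$, and $H\ge\log(1/\epsilon)$ because $T\ge1/\eta$. For $c_0$ small enough,
\begin{equation*}
1\le\frac{C_0H}{\pi\epsilon^2}\le\frac{4C_0^3\pi H}{\eta^2}\le\frac\kappa2.
\end{equation*}
Proposition~\ref{prop:hide} thus gives $d_0\le\kappa^2\le d$, and we extend $\Phi_{s,z}$ to $\R^d$ by ignoring the extra coordinates. For each $s$, consider the losses
\begin{equation*}
\ell(\theta,(b,z))=\frac{\pi\mu_0}2\|\theta\|^2+b\,\Phi_{s,z}(\theta),
\end{equation*}
where $z$ follows its law given $s$ and is independent of $b$. They are $\pi\mu_0$-strongly convex with condition number at most $1+1/(\pi\mu_0)\le\kappa$. Their gradient at $s$ is $\pi\mu_0(1-b/\pi)s$, so $\ts=s$. Rescaling the argument and the values by factors that do not depend on $s$ gives $\mu$-strongly convex, $L$-smooth losses satisfying~\eqref{eq:noise}. We argue before this rescaling.

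Let $P'_{s,\theta}$ and $\nu'_\theta$ be the translates by $\pi\mu_0\theta$ of $(1-\pi)\delta_0+\pi P_{s,\theta}$ and $(1-\pi)\delta_0+\pi\nu_\theta$. The first is the clean gradient law. The second has mass at most $1+C_0\pi\epsilon\le1+\eta$. Adding an atom at zero to $(1-\eta)\nu'_\theta$ therefore gives a probability measure $Q_\theta$ that does not depend on $s$.

Define $\mathcal D_{\mathcal O}(\theta)$ as the normalized positive part of $Q_\theta-(1-\eta)P'_{s,\theta}$. All these measures have finite support and are Borel functions of $\theta$. The positive part has mass at least $\eta$, so the total variation distance between the law of the answer and $Q_\theta$ is at most
\begin{equation*}
|(1-\eta)P'_{s,\theta}-Q_\theta|_+\le|P_{s,\theta}-\nu_\theta|_+.
\end{equation*}

Draw $s$ at random, and couple the run of an algorithm with a reference run whose answers follow $Q_\theta$. The queries of the reference run are independent of $s$. By Proposition~\ref{prop:hide}(ii), the runs differ with probability at most $Te^{-H}\le1/10$.

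The output $\widehat\theta$ of the reference run is also independent of $s$. If $\|\widehat\theta-s\|\le\|s\|/2$, then $\widehat\theta\ne0$ and the cosine of the angle between $\widehat\theta$ and $s$ is at least $\sqrt3/2$. Given $\widehat\theta\ne0$, this cosine is centered and at least $-1$. By Markov's inequality, the event has probability at most $1/(1+\sqrt3/2)<0.54$. Hence, for some $s$, the actual run has error at most $\|s\|/2$ with probability less than $0.64<2/3$. \qed

\subsection{Proof of Theorem~\ref{thm:qc}}\label{sec:pf-qc}

Condition on the past, including $\theta=\theta_t$ and $\tau=\tau_t$. Let $u=\theta-\ts$, $r=\|u\|$ and $b=\pi^{1-1/q}B$. Write a clean gradient as $g=\xi+h$ with $\xi=\nabla\ell(\ts,\zeta)$. Let $\omega=1\wedge(\tau/\|g\|)$, with $\omega=1$ if $g=0$, and let $\Delta=\E[\omega\ip hu]$. We have $\omega=1$ with probability at least $1-\pi$. Assumption~\ref{a:curv}, Fact~\ref{f:coco} and H\"older's inequality give
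\begin{equation}\label{eq:Delta}
\Delta\ge\mu r^2/4,\qquad\E[\omega^2\|h\|^2]\le L\Delta,\qquad\|\E[\omega\xi]\|=\|\E[(1-\omega)\xi]\|\le b.
\end{equation}

Let $\sigma=(4/\pi)^{1/q}B$, so that $\Proba(\|\xi\|>\sigma)\le\pi/4$ and $\pi\sigma\le4b$. The event $\{\|g\|\ge\tau,\ \|\xi\|\le\sigma\}$ has probability at least $\pi/4$, and on it $\tau=\omega\|g\|\le\sigma+\omega\|h\|$. By~\eqref{eq:Delta},
\begin{equation*}
\tau\le\sigma+2\sqrt{L\Delta/\pi}.
\end{equation*}
Using $r\le2\sqrt{\Delta/\mu}$ and $\pi\ge\eta\vee256\eta^2\kappa$, we get $\eta\tau r\le4br+4\eta\sqrt{\kappa/\pi}\,\Delta\le4br+\Delta/4$. The clipped answer $\widehat G$ has norm at most $\tau$, so
\begin{align*}
\E\ip{\widehat G}u&\ge(1-\eta)\Delta-br-\eta\tau r\ge\Delta/2-5br,\\
\E\|\widehat G\|^2&\le(\eta+\pi/4)\tau^2+2\sigma^2+2L\Delta\le3\sigma^2+12L\Delta.
\end{align*}
The conditions on $\beta$ now yield
\begin{align*}
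\E\|u-\beta\widehat G\|^2&\le r^2-\frac{\beta\Delta}2+10\beta br+\frac{48\beta b^2}\mu
\le\Big(1-\frac{\beta\mu}{16}\Big)r^2+\frac{448\beta b^2}\mu,
\end{align*}
where we used $\Delta\ge\mu r^2/4$ and $10br\le\mu r^2/16+400b^2/\mu$. Iterating proves the theorem, since $16\cdot448\le85^2$. \qed

\subsection{Proof of Lemma~\ref{lem:tilt}}\label{sec:pf-tilt}

For $\theta\in\R^d$ and a positive definite matrix $A$, write $\|x\|_A^2=x^\top Ax$ and define
\begin{equation*}
\Psi(\theta,A)=\log\E_w e^{-\alpha\|X-\theta\|_A^2}+\alpha\big(\log\det(\lambda A)-\operatorname{tr}(\lambda A)+d\big).
\end{equation*}
Both terms are nonpositive. The second tends to $-\infty$ when an eigenvalue of $A$ tends to $0$ or $\infty$. The first tends to $-\infty$ as $\|\theta\|\to\infty$, uniformly over compact sets of positive definite matrices. So $\Psi$ has a maximizer $(\theta,A)$. If $x_0$ is the center of the ball, the maximum is at least $\Psi(x_0,\mathrm{Id}/\lambda)\ge-\alpha r^2/\lambda$.

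Let $w'$ be proportional to $e^{-\alpha\|X-\theta\|_A^2}w$. The normalizing constant is at least $e^{\Psi(\theta,A)}$, so $w'\le e^{\alpha r^2/\lambda}w$. The first-order conditions are
\begin{equation*}
\theta=\E'X,\qquad A^{-1}=\E'(X-\theta)(X-\theta)^\top+\lambda\,\mathrm{Id}.
\end{equation*}

Fix $g\ne0$ and put $\sigma^2=g^\top A^{-1}g=\E'Z^2+\lambda\|g\|^2$ and $W=\sqrt\alpha Z/\sigma$. The matrix $A'=A-gg^\top/(2\sigma^2)$ is positive definite, with $\det A'=\frac12\det A$ and $\operatorname{tr}A'\le\operatorname{tr}A$. The inequality $\Psi(\theta,A')\le\Psi(\theta,A)$ thus gives
\begin{equation*}
\E'e^{W^2/2}\le2^\alpha\le1+\alpha.
\end{equation*}
For $p\ge2$, the ratio $|x|^p/(e^{x^2/2}-1)$ is bounded. Hence $\E'|W|^p\le C\alpha$ for $p=4$ and for $p=q\vee2$.

If $\E'Z^2\le\lambda\|g\|^2$, then~\eqref{eq:tilt} follows from the Cauchy--Schwarz inequality and from $|Z|\le2r\|g\|$. Otherwise $\E'W^2\ge\alpha/2$, and H\"older's inequality gives $\E'|W|\ge(\E'W^2)^{3/2}/(\E'W^4)^{1/2}\ge c\alpha$. With $p=q\vee2$ and $\epsilon\le\alpha$, we conclude that
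\begin{equation*}
\E'[|W|\ind\Omega]\le\epsilon^{1-1/p}(C\alpha)^{1/p}\le C(\epsilon/\alpha)^{1-1/q}\,\E'|W|.
\end{equation*}
Multiplying by $\sigma/\sqrt\alpha$ proves~\eqref{eq:tilt}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

The main step is deterministic.

\begin{lemma}\label{lem:progress}
Let $\eta\le\pi\le c_1$ and $r>C_1\pi^{1-1/q}B/\mu$. Whatever the answers are, one batch of Algorithm~\ref{alg:elim} destroys at least a fraction $\eta\exp(-2^{22}\eta^2\kappa/\pi)$ of the pairs of $\cA$ at distance at least $r/4$.
\end{lemma}

\begin{proof}
Since $\alpha r^2/\lambda=2^{22}\eta^2\kappa/\pi$, it suffices to show that the destroyed pairs have $w'$-mass at least $\eta$. Suppose that they do not.

For each surviving pair, fix plausible points $s,s'\in\cB$ within $\varrho r$ of its two members. Let $(O,\xi_i,D_i)$ and $(O',\xi_i',D_i')$ be the corresponding quantities in Definition~\ref{def:plaus}. Let $\Omega_i$ be the event that the pair is destroyed or that $i\in O\cup O'$, and put $\epsilon_i=w'(\Omega_i)$. Then
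\begin{equation}\label{eq:avg}
\frac1n\sum_i\epsilon_i\le7\eta.
\end{equation}
Outside $\Omega_i$, define
\begin{equation*}
\Delta_i=\frac{D_i+D_i'}2,\qquad Y_i=\frac{\ip{\xi_i}{\theta-s}+\ip{\xi_i'}{\theta-s'}}2,\qquad\chi_i=\|\xi_i\|+\|\xi_i'\|.
\end{equation*}
Set these variables to zero on $\Omega_i$, and denote their $w'$-expectations by bars. The variable $Z_i=\ip{g_i}{\theta-X}$ is centered under $w'$. Since $\theta\in\cB$, conditions~\eqref{eq:P2} show that, outside $\Omega_i$,
\begin{equation}\label{eq:point}
Z_i\ge\Delta_i+Y_i-\varrho r\|g_i\|,\qquad\Delta_i\ge0,\qquad|Y_i|\le r\chi_i,\qquad\|g_i\|\le\chi_i+\sqrt{2L\Delta_i}.
\end{equation}
Put
\begin{equation*}
a_i=C_q(\epsilon_i/\alpha)^{1-1/q},\qquad y_i=\varrho r+\big(\sqrt{\epsilon_i\lambda}\wedge2\epsilon_ir\big),\qquad\cG=\{i:a_i\le1/4\}.
\end{equation*}
By~\eqref{eq:avg} and $\alpha=\eta/\pi$, at most $C\pi n$ indices lie outside $\cG$. For $i\in\cG$, we have $\epsilon_i\le\epsilon_i/\alpha\le a_i\le1/4$.

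\emph{One index.} Fix $i\in\cG$ and let $U_i=\E'[|Z_i|\ind{\Omega_i}]$. As $Z_i$ is centered, $\E'|Z_i|$ is twice the mean of its negative part. So~\eqref{eq:point} gives $\E'|Z_i|\le2(U_i+r\bar\chi_i+\varrho r\|g_i\|)$. Inserting this in~\eqref{eq:tilt} and using $a_i\le1/4$, we find
\begin{equation*}
U_i\le4a_ir\bar\chi_i+2y_i\|g_i\|.
\end{equation*}
On the other hand, $0=\E'Z_i\ge\bar\Delta_i+\bar Y_i-\varrho r\|g_i\|-U_i$, whence
\begin{equation*}
\bar\Delta_i\le-\bar Y_i+4a_ir\bar\chi_i+3y_i\|g_i\|.
\end{equation*}
The last inequality of~\eqref{eq:point} and Jensen's inequality give $\frac34\|g_i\|\le\bar\chi_i+(2L\bar\Delta_i)^{1/2}$. Thus $3y_i\|g_i\|\le4y_i\bar\chi_i+\bar\Delta_i/2+16Ly_i^2$, and
\begin{equation}\label{eq:key}
\bar\Delta_i/2\le-\bar Y_i+4(a_ir+y_i)\bar\chi_i+16Ly_i^2.
\end{equation}
We now sum~\eqref{eq:key} over $\cG$ and divide by $n$.

\emph{The left-hand side.} For a surviving pair, $\|s-s'\|\ge r/4-2\varrho r\ge r/5$. One of these points is therefore at distance at least $r/10$ from $\theta$. By~\eqref{eq:P2}, we have $\Delta_i\ge\mu r^2/200$ for at least $(1/4-3\eta-C\pi)n\ge n/8$ indices in $\cG$, provided $c_1$ is small. Surviving pairs have mass at least $1/2$. The left-hand side is thus at least $\mu r^2/6400\ge2^{-13}\mu r^2$.

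\emph{The right-hand side.} For each surviving pair, apply~\eqref{eq:resil} to $(\xi_i)$ and $(\xi_i')$ with $J=\cG^c\cup O\cup O'$. This shows that the terms $-\bar Y_i$ contribute at most $C\pi^{1-1/q}Br$.

Next, \eqref{eq:P1} and Jensen's inequality give $(\frac1n\sum_i\bar\chi_i^q)^{1/q}\le4B$. On $\cG$ we have $y_i\le(\eta+2a_i)r$, and~\eqref{eq:avg} gives $\frac1n\sum_ia_i^{q/(q-1)}\le C\pi$. By H\"older's inequality and $\eta\le\pi^{1-1/q}$, the middle terms also contribute at most $C\pi^{1-1/q}Br$.

Finally, $\frac1n\sum_iy_i^2\le2\varrho^2r^2+14\eta\lambda\le2^{-18}r^2/\kappa$, so the last terms contribute at most $2^{-14}\mu r^2$.

Altogether, $2^{-14}\mu r\le C\pi^{1-1/q}B$. This is a contradiction for $C_1$ large enough.
\end{proof}

Each value of $r$ starts with at most $(3/\varrho)^{2d}$ pairs. By Lemma~\ref{lem:progress}, none is left after
\begin{equation*}
1+\big\lceil2d\log(3/\varrho)\,\eta^{-1}\exp(2^{22}\eta^2\kappa/\pi)\big\rceil
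\end{equation*}
batches. There are $\lceil\log_2(R/\varepsilon)\rceil$ values of $r$, which gives the bound $M$.

For correctness, consider one batch, conditionally on the past, and choose $O$ and $\xi_i$ as in Lemma~\ref{lem:trunc}. For $s=\ts$, the first condition of~\eqref{eq:P2} is Fact~\ref{f:coco}. By Assumption~\ref{a:curv}, each index lies outside $O$ and satisfies the second inequality of~\eqref{eq:P2} with probability at least $1/2-2\eta\ge1/4+\eta$. Hoeffding's inequality and Lemma~\ref{lem:trunc} show that $\ts$ is plausible except with probability $5e^{-n\eta^2/8}\le\delta/M$.

With probability at least $1-\delta$, the point $\ts$ is therefore plausible for all batches. On this event, if $\ts\in\cB$, the net point closest to $\ts$ is never deleted. When the inner loop ends, every point of $\cA$ is within $r/4+\varrho r\le r/2$ of $\ts$. By induction, $\|\widehat\theta-\ts\|\le r$ holds throughout, and the output has error at most $\varepsilon$. \qed

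\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:query}}\label{sec:pf-main}

The value of $\pi$ in Theorem~\ref{thm:lower} is at least a constant multiple of $\bar\eta$. This gives part (ii) of Theorem~\ref{thm:main} and the lower bound in part (i), with strongly convex losses.

For the upper bound, take $\pi=C\bar\eta$, with $C$ large enough that the exponential factor in $M$ is at most $T^{1/4}$. If $\bar\eta$ is small enough, then $\pi\le c_1$. Let $\varepsilon=C_1\pi^{1-1/q}B/\mu$. If $\varepsilon\ge R$, return the origin. Otherwise apply Theorem~\ref{thm:upper} with $\delta=1/3$. Put $P=d\kappa\log(e+\mu R/B)/\eta\ge2$. Since $\pi\ge\eta$, we have $M\le CP^3T^{1/4}$, and so $Mn\le CP^8T^{1/2}$. This is at most $T$ once $T$ exceeds a sufficiently large power of $P$, which proves Theorem~\ref{thm:main}.

The upper bounds of Corollary~\ref{cor:query} follow from Theorem~\ref{thm:upper}, applied at level $c_1$ when $B=0$ and at level $C_1^{-q/(q-1)}\pi$ otherwise. Conversely, suppose that $T$ queries achieve error $\varepsilon\le R/4$. We may increase $T$ by a factor at most $2/\eta$ so that $T\ge1/\eta$. Theorem~\ref{thm:lower} then forces $c_0\eta^2\kappa/\log T<1$. If $\varepsilon=\pi^{1-1/q}B/\mu$, it also forces $c_0\eta^2\kappa/\log T\le4^{q/(q-1)}\pi$. These are the two lower bounds. \qed

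\end{document}
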